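# The Value of Being First for Generative AI

Claude

*Autonomous unpublished manuscript*

## Abstract

When two generative AI models serve the same tasks and are priced one after the other, the latecomer always earns revenue, while the first mover may earn nothing. We ask whether both developers can nevertheless prefer to release first, and by how much. We answer this question in the per-prompt pricing game of Mahmood (2024), in terms of the number of tasks $T$ and the spread $K$ of the two models' relative performance across tasks. Suppose that the tasks share a regular demand curve, such as the exponential. Then a race to be first can occur exactly when $T\ge4$ and $K>(3+\sqrt5)/2$. The factors by which the two firms gain from being first can be any two numbers above one whose product is less than $4\cos^2(\pi/T)$, and no others. We also find the sharp bound for every pair $(T,K)$, and show that the same bound limits how much model performance the firms will give up to be first. Without regularity, the supremum of the common gain is $2$ already for four tasks. If price sensitivity differs across tasks, the common gain is unbounded.

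## 1 Introduction

A generative AI model is sold at one price but used for many tasks. Since users can prompt again after a failure, they compare models on each task by price divided by success probability. Mahmood (2024) built a sequential pricing game on this observation. In that game, the firm that releases second always captures a task, and it may capture all of them.

These findings suggest that a developer should wait. However, they compare two firms within one release order, whereas a developer deciding whether to wait must compare its own revenue across the two orders. If one firm prefers to lead and the other to follow, the firms agree on an order. The conflict that matters for release races arises when both prefer to lead. Mahmood (2024) points to data collection as a reason to move first, and does not examine whether pricing alone can supply one.

In this work, we determine when pricing alone creates a race and how high the stakes can be. Let $\gamma_A$ and $\gamma_B$ be each firm's revenue as the first mover divided by its revenue as the latecomer. A *race* occurs if both exceed one. Our main findings are:

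1. **A race needs four tasks and a definite amount of differentiation.** With at most three tasks there is no race, whatever the demand. Under a common regular demand curve, the ratio of the two models' scores must also vary across tasks by a factor of more than $(3+\sqrt5)/2\approx2.618$. Both thresholds are sharp for every such curve.

2. **With $T$ tasks, being first can be worth any factor below $2\cos(\pi/T)$ to both firms, and no more.** For every regular curve, the gains that occur in races are exactly those with $\gamma_A\gamma_B<4\cos^2(\pi/T)$. This bound and the thresholds above come from a single formula in the number of tasks and the differentiation.

3. **The same constant limits rushed releases.** Suppose that being first requires shipping a model whose scores are multiplied by $\theta<1$. Both firms can still prefer to be first exactly when $\theta>1/(2\cos(\pi/T))$. In particular, they will never both give up half of their performance.

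## 2 Related literature

**Pricing AI products.** We use the model of Mahmood (2024), who reduces each firm's problem to a piecewise optimization and solves the two-task case under exponential demand. Mahmood (2026) studies routing by a single provider under similar user behavior. Babaioff et al. (2026) find the optimal revenue of an incumbent who commits to a randomized mechanism against a seller of a substitute good. Our firms post prices, and we compare the two orders of commitment.

**First- and second-mover advantage.** The closest work ranks leader and follower payoffs in duopolies. Gal-Or (1985) and Dowrick (1986) tie this ranking to the slopes of the reaction functions. Amir, Grilo, and Jin (1999) and Amir and Stepanova (2006) treat differentiated price competition with monotone best responses, and von Stengel (2010) treats symmetric games. It is known from this literature that both firms can prefer to lead when prices are strategic substitutes. Those results give the sign of the advantage. We determine its possible size, in a game whose best responses jump and need not be monotone. Our examples use a familiar mechanism, in which the leader prices low enough that its rival declines to undercut (Gelman and Salop, 1983; Deneckere, Kovenock, and Lee, 1992).

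**Release races.** The gap between leader and follower payoffs drives preemption games (Fudenberg and Tirole, 1985). Races between AI developers are studied by Armstrong, Bostrom, and Shulman (2016), Fudenberg and Koh (2026), and Zhang, Zhang, and Xu (2026). We bound the prize that per-prompt price commitment can generate by itself.

**Chain sequences.** The constant $4\cos^2(\pi/T)$ is classical in the theory of finite chain sequences and tridiagonal matrices (Wall, 1948; Ismail and Li, 1992). It also governs nontransitive dice (Komisarski, 2021). We borrow the link between chain inequalities and eigenvalues from that theory, and prove the version with boundary terms that we need.

## 3 Main model

We first recall the pricing game. We then define the comparison between release orders.

### 3.1 Problem setup

**Tasks and models.** There are $T$ tasks. On task $t$, one prompt to firm A's model succeeds with probability $W_t\in(0,1)$, and one prompt to firm B's model succeeds with probability $V_t\in(0,1)$. The *competitive ratio* is $\kappa_t:=V_t/W_t$. We merge tasks with equal ratios and sort the rest, so that
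$$\kappa_1>\kappa_2>\dots>\kappa_T>0 .$$
Every such sequence arises from some scores. The *differentiation* of the market is $K:=\kappa_1/\kappa_T$.

**Users.** Firms A and B charge $q>0$ and $p>0$ per prompt. Users prompt until they succeed and choose the model with the lower expected cost. Thus B serves task $t$ if $p<\kappa_tq$, and A serves it if $p>\kappa_tq$. As in Mahmood (2024), ties go to the latecomer.

**Revenue.** A firm that serves task $t$ at price $x$ earns $xD_t(x)$ from it. Each demand function $D_t:[0,\infty)\to[0,\infty)$ is non-increasing and positive near zero. We do not require differentiability.

### 3.2 Modeling firm preference between release orders

The first mover posts a price, and the latecomer observes it and responds. An *equilibrium* is a subgame perfect equilibrium in pure strategies. Fix one equilibrium for each order. Let $L_A$ and $F_B$ be the revenues when A is first, and let $L_B$ and $F_A$ be the revenues when B is first. A latecomer can always earn positive revenue, so we can define the *gains*
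$$\gamma_A:=L_A/F_A,\qquad \gamma_B:=L_B/F_B .$$
There is a *race* if $\gamma_A>1$ and $\gamma_B>1$.

Our results do not depend on equilibrium selection. The upper bounds hold for every choice of equilibria. In every market that we construct, equilibria exist and all of them have the stated gains or satisfy the stated bounds.

**Example.** Take four tasks with demands $(100,400,400,100)\,e^{-x}$ and scores
$$W=(0.04,\,0.6,\,0.8,\,0.8),\qquad V=(0.8,\,0.8,\,0.6,\,0.04).$$
Each firm has a specialty, which earns $100/e\approx36.8$ at the monopoly price $1$. The first mover charges about $0.0569$, the highest price at which its rival prefers to retreat to its specialty. It then serves three tasks and earns about $48.4$. Both firms gain about $31\%$ from being first.

## 4 Racing to release generative AI models

We begin with what holds under weak assumptions on demand. All proofs are in Appendix A.

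### 4.1 Racing under arbitrary demand

Suppose B serves tasks $1,\dots,i$ when it is second, and tasks $1,\dots,j$ when it is first. We call tasks $i+1,\dots,j$ the *swing tasks*, since they go to whichever firm moves first.

**Proposition 1.** *In a race, $1\le i$ and $i+2\le j\le T-1$. In particular, $T\ge4$. Moreover, each firm charges strictly less as the first mover than as the latecomer.*

A race therefore needs a specialty for each firm and two swing tasks. Once these are available, there is no general limit on the stakes.

**Theorem 1.** *For every $C$, there is a four-task market with demands $D_t(x)=a_te^{-b_tx}$ in which $\gamma_A,\gamma_B>C$.*

The price sensitivities $b_t$ in Theorem 1 differ widely. Mahmood (2024) takes them to be equal, on the grounds that a task with a very different sensitivity would be sold separately. We next impose a general form of this condition.

### 4.2 Racing under a common demand curve

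**Assumption 1.** *$D_t=a_tD$, where $a_t>0$ and $\sum_ta_t=1$. The revenue curve $f(x):=xD(x)$ attains its maximum at some $P>0$. On $[0,P]$, the function $D$ is continuous and $f$ is strictly increasing.*

**Theorem 2.** *Under Assumption 1, every race satisfies*
$$\frac1{\gamma_A}+\frac1{\gamma_B}>1 .$$
*Conversely, every pair $\gamma_A,\gamma_B>1$ satisfying this inequality is the pair of gains of a four-task market satisfying Assumption 1.*

Thus the firms cannot both double their revenue by being first. The markets that approach this limit in our proof have a revenue curve that grows very slowly over a long range of prices. Standard demand models exclude this, and the number of tasks then matters.

## 5 Structural analysis under regular demand

**Assumption 2.** *Assumption 1 holds, and $1/D$ is convex on $[0,P]$.*

We call such a curve *regular*. For smooth, strictly decreasing demand, convexity of $1/D$ is the regularity condition of Myerson (1981). Examples include exponential, linear, and logistic demand. Another example is *capped demand*, for which $D(x)=1$ when $x\le1$ and $D(x)=0$ otherwise.

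### 5.1 The value of being first under regular demand

For $T\ge4$ and $0\le\delta<1$, let $\omega\in(0,\pi/T]$ be the unique solution of
$$\cos\frac{T\omega}{2}=\delta\cos\frac{(T-2)\omega}{2},\tag{1}$$
and set $\lambda_T(\delta):=2\cos\omega$. For $K>1$, define
$$\Gamma(T,K):=\min\Big\{\lambda_T\big(1/\sqrt K\big),\ \sqrt K\Big\}-\frac1{\sqrt K}.\tag{2}$$
The minimum equals $\sqrt K$ exactly when $K\le4\cos^2\frac{\pi}{T+2}$.

**Theorem 3.** *Under Assumption 2, every race with $T$ tasks and differentiation $K$ satisfies*
$$\gamma_A\gamma_B\ \le\ \Gamma(T,K)^2\ <\ 4\cos^2(\pi/T).$$

The proof examines each swing task. When A is first, B must not want to cut its price far enough to win that task. When B is first, the same must hold for A. Regularity lets us compare both conditions with those for a linear revenue curve. Multiplying the two conditions then eliminates the task's competitive ratio. What remains is a chain of inequalities on the demand weights, whose solvability is controlled by an eigenvalue.

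**Theorem 4.** *Let $T\ge4$.*

*(i) For every regular $D$ and all $\gamma_A,\gamma_B>1$ with $\gamma_A\gamma_B<4\cos^2(\pi/T)$, some $T$-task market with curve $D$ has exactly these gains.*

*(ii) For every $K>1$ and all $\gamma_A,\gamma_B>1$ with $\gamma_A\gamma_B<\Gamma(T,K)^2$, some $T$-task market with capped demand and differentiation $K$ has exactly these gains.*

*(iii) For every regular $D$ and every $K$ with $\frac{3+\sqrt5}2<K\le4\cos^2\frac{\pi}{T+2}$, there are $T$-task markets with curve $D$ and differentiation $K$ in which $\gamma_A=\gamma_B$ is arbitrarily close to $\Gamma(T,K)$.*

Part (i) and Theorem 3 identify all pairs of gains that occur in races, and this set is the same for every regular curve. Part (ii) shows that formula (2) cannot be improved at any $(T,K)$ that admits a race. Table 1 lists some values.

| | $K=3$ | $K=10$ | $K=100$ | $K\to\infty$ |
|---|---|---|---|---|
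| $T=4$ | 1.155 | 1.265 | 1.365 | $\sqrt2$ |
| $T=5$ | 1.155 | 1.399 | 1.547 | $(1+\sqrt5)/2$ |
| $T\to\infty$ | 1.155 | 1.684 | 1.900 | $2$ |

*Table 1: The supremum $\Gamma(T,K)$ of the factor by which both firms can gain from being first.*

When the tasks are similar, differentiation is the binding constraint and additional tasks do not raise the stakes. This regime determines where races begin.

**Corollary 1.** *Fix any regular $D$. There is a race with curve $D$, with $T$ tasks, and with differentiation at most $K$ if and only if $T\ge4$ and $K>(3+\sqrt5)/2$.*

This gives a test that uses only model scores. If $\max_t(V_t/W_t)$ is at most $2.618$ times $\min_t(V_t/W_t)$, then at least one firm weakly prefers to wait. This holds for all demand weights and every regular curve.

### 5.2 Rushing a release under regular demand

A firm may be able to move first only by shipping an unfinished model. In the *rushed game* with qualities $\theta_A,\theta_B\in(0,1]$, firm A has scores $\theta_AW_t$ if it is first, and firm B has scores $\theta_BV_t$ if it is first. The latecomer has its full scores. We define a race as before.

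**Proposition 2.** *Under Assumption 2, a race in the rushed game requires $T\ge4$ and*
$$\theta_A\theta_B\ \ge\ \Gamma(T,K)^{-2}\ >\ \frac1{4\cos^2(\pi/T)} .$$
*Conversely, if $T\ge4$ and $\theta_A\theta_B>1/(4\cos^2(\pi/T))$, then for every regular $D$ some $T$-task market has a race in the rushed game.*

With four tasks, both firms may accept a $29\%$ loss in success probability in order to be first. With many tasks, the acceptable loss can approach $50\%$, but it never reaches it.

## 6 Conclusion

We compared the two release orders in the per-prompt pricing game. Although the latecomer can always earn revenue, both firms may strictly prefer to commit first and drive the other back to its specialty. Under a common regular demand curve, this requires four tasks and differentiation above $(3+\sqrt5)/2$. The sharp bound on the common gain is $\Gamma(T,K)$, which tends to $2\cos(\pi/T)$ as differentiation grows.

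**Limitations.** We retain the assumptions of the original model: known scores and demand, no serving costs, a single price commitment, and task revenue $xD_t(x)$. We compare the payoffs of the two orders, but do not solve a dynamic timing game. For finite $K>4\cos^2\frac\pi{T+2}$, our bound is sharp over the class of regular curves. We have not determined the best bound for each individual curve in that range.

**Societal impact.** Competitive pressure may lead developers to release models early. Within this model, our results bound how much of that pressure price commitment can explain. Stronger pressure must have another source, such as data feedback or large differences in price sensitivity across tasks.

## Appendix A. Proofs

Exchanging the firms reverses the order of the tasks and inverts each $\kappa_t$. We call this operation *mirroring*.

**Proof of Proposition 1.** Let $q$ and $p$ be the prices of A and B as first movers. All four revenues are positive in a race, so $1\le i,j\le T-1$.

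Suppose $\kappa_{i+1}\le p/q$. Then A could answer $p$ with the price $q$ and serve at least tasks $i+1,\dots,T$. This would give $F_A\ge L_A$. Hence $\kappa_{i+1}>p/q$. By mirroring, $\kappa_j<p/q$, and therefore $j\ge i+2$.

As the latecomer, B does not serve task $i+1$, so its price exceeds $\kappa_{i+1}q>p$. The statement for A follows by mirroring. ∎

**Proof of Theorem 1.** Let $g(z):=ze^{1-z}$, so that $g(z)\le\min\{1,ez\}$ and $g(1)=1$. For $N\ge20$, let task $t$ have revenue curve $h_t(x):=xD_t(x)=R_t\,g(x/v_t)$, where
$$R=(6,\,1,\,N,\,8/N),\qquad v=(N^5,\,1,\,N^3,\,N^2),\qquad\kappa=(N^5,\,N^4,\,N^2,\,N).$$
Each $D_t$ is exponential.

*Existence.* Against $q$, firm B's optimal revenue is $\max_t\max_{x\le\kappa_tq}\sum_{s\le t}h_s(x)$. Let $E_t$ be the set of $q$ for which $t$ attains the outer maximum. It is closed in $(0,\infty)$. Since every $h_s$ is positive on $(0,\infty)$, firm B has a best response serving exactly $t$ tasks if and only if $q\in E_t$. Firm A then earns $\sum_{s>t}h_s(q)$, which is continuous and vanishes at $0$ and $\infty$. The maximum of this revenue over $t$ and $q\in E_t$ is therefore attained, which gives an equilibrium. The other order is the mirror image.

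*A is first.* Suppose A charges $1$. A response that serves task 2 is at most $N^4$, and it serves task 3 only if it is at most $N^2$. Such a response earns at most $6e/N+1+e+8/N<5$, whereas the response $N^5$ earns $6$. So B leaves task 2 to A, and $L_A\ge h_2(1)=1$. Task 4 alone yields at most $8/N<1$, so A serves task 3 in every equilibrium. Hence $F_B\le R_1+R_2=7$.

*B is first.* Suppose B charges $N^3$. Firm A serves tasks $1,2,3,4$ at prices up to $N^{-2},N^{-1},N,N^2$, respectively. A response that serves task 3 earns at most
$$6eN^{-7}+e/N+e/N+8e/N^2<7/N,$$
whereas the response $N^2$ earns $8/N$. So $L_B\ge h_3(N^3)=N>7$. Thus B serves task 3 in every equilibrium, and $F_A\le8/N$.

It follows that $\gamma_A\ge N/8$ and $\gamma_B\ge N/7$. ∎

### A.1 Common demand curves

From now on, Assumption 1 holds. Let $s_t:=a_1+\dots+a_t$ and $s_0:=0$, and let $\hat f(x):=f(\min\{x,P\})$. The function $\hat f$ is continuous, non-decreasing, and at least $f$. Since $\hat f(x)/x$ is non-increasing,
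$$\hat f(cx)\ge c\,\hat f(x)\qquad\text{for }0<c\le1.\tag{3}$$
Define
$$B_t(q):=s_t\,\hat f(\kappa_tq),\qquad A_t(p):=(1-s_{t-1})\,\hat f(p/\kappa_t).$$
The first part of the next lemma is a form of Theorem 1 of Mahmood (2024).

**Lemma 1.** *Against $q$, firm B's optimal revenue is $\max_tB_t(q)$. It has a best response serving exactly tasks $1,\dots,i$ if and only if $i$ attains this maximum. If $t<u$ and $\kappa_ts_t<\kappa_us_u$, then $B_t(q)<B_u(q)$ for all $q>0$. The mirrored statements hold for $A_t(p)$.*

*Proof.* A price that serves exactly $t$ tasks earns at most $B_t(q)$. The price $\min\{\kappa_tq,P\}$ earns at least $B_t(q)$, and strictly more if it serves more than $t$ tasks. This proves the first two claims. For the third, (3) gives $B_t(q)\le s_t(\kappa_t/\kappa_u)\hat f(\kappa_uq)<B_u(q)$. ∎

In the rushed game, we write A's posted price as $\theta_Aq$. Users compare the models exactly as if A had full scores and price $q$. Lemma 1 thus applies unchanged, and A earns $(1-s_i)f(\theta_Aq)$. We use the same convention for B.

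**Lemma 2.** *Let $\theta\in(0,1]$ and $0<q^*\le P$. Suppose that:*

*(a) along some sequence $q\uparrow q^*$, the index $1$ is the only maximizer of $B_t(q)$;*

*(b) $(1-s_i)f(\theta q)<(1-a_1)f(\theta q^*)$ whenever $q>q^*$ and $i$ maximizes $B_t(q)$.*

*Then the game in which A moves first with quality $\theta$ has an equilibrium. Every equilibrium has $L_A=(1-a_1)f(\theta q^*)$ and $F_B=B_1(q^*)$.*

*Proof.* By continuity, $1$ is a maximizer at $q^*$. Every other pair of a price $q$ and a maximizer $i$ gives A strictly less than $(q^*,1)$ does. For $q>q^*$ this is (b). For $q\le q^*$ it holds because $f$ is strictly increasing on $[0,P]$ and $s_i>a_1$ for $i>1$. Hence $(q^*,1)$ is an equilibrium outcome. By (a), firm A can come arbitrarily close to this revenue however B breaks ties, so there is no other equilibrium outcome. ∎

**Proof of Theorem 2.** Let $q$ and $p$ be the first-mover prices in a race, and let $k$ be the number of tasks with $\kappa_t\ge p/q$. Each latecomer can use its own first-mover price, so $F_B\ge s_kf(p)$ and $F_A\ge(1-s_k)f(q)$. Each latecomer serves at least one task, so $L_A\le(1-a_1)f(q)$ and $L_B\le(1-a_T)f(p)$. Therefore
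$$\frac1{\gamma_A}+\frac1{\gamma_B}\ge\frac{1-s_k}{1-a_1}+\frac{s_k}{1-a_T}>1 .$$

For the converse, choose $\eta\in(0,1)$ such that $\mu:=(\gamma_A\gamma_B)^\eta<1/\gamma_A+1/\gamma_B$. For large $P$, let $D(x)=\min\{1,x^{\eta-1}\}$ on $[0,P]$ and $D(x)=0$ beyond $P$. Set
$$\kappa=\Big(2P,\ \gamma_A,\ \frac1{\gamma_B},\ \frac1{2P}\Big),\qquad s_2=\frac{\gamma_A}{\gamma_A+\gamma_B},$$
and let $a_1,a_4$ solve
$$a_1P^\eta=\frac{1-a_4}{\gamma_B},\qquad a_4P^\eta=\frac{1-a_1}{\gamma_A}.$$
The solution is positive and tends to zero as $P\to\infty$. For large $P$ we thus have $a_1<s_2<1-a_4$, together with
$$\mu s_2<\frac{1-a_4}{\gamma_B},\qquad\mu(1-s_2)<\frac{1-a_1}{\gamma_A}.$$

For $q\ge1/2$, we have $B_1(q)=(1-a_4)/\gamma_B=B_3(1)$. The index $2$ is never a maximizer in this range. Indeed, if $q\le\gamma_B$, then $B_2(q)\le\mu s_2<B_1(q)$. If $q\ge\gamma_B$, then $B_2(q)\le\mu s_2\hat f(q/\gamma_B)<B_3(q)$. Also, $B_4(1)=1/(2P)<B_1(1)$ for large $P$.

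Consequently, $1$ is the only maximizer just below $q=1$. For $q>1$, every maximizer is $3$ or $4$, which leaves A at most $a_4P^\eta<1-a_1$. Lemma 2 with $\theta=q^*=1$ gives $L_A=1-a_1$ and $F_B=a_1P^\eta$. By mirroring, $L_B=1-a_4$ and $F_A=a_4P^\eta$. The gains are $\gamma_A$ and $\gamma_B$. ∎

### A.2 The eigenvalue bound

Let $J_m(\alpha,\beta)$ be the $m\times m$ matrix with ones next to the diagonal, with diagonal $(\alpha,0,\dots,0,\beta)$, and with zeros elsewhere.

**Lemma 3.** *Let $T\ge4$ and $0\le\delta<1$.*

*(i) Equation (1) has a unique solution in $(0,\pi/T]$, and $\lambda_T(\delta)$ is the largest eigenvalue of $J_{T-1}(\delta,\delta)$. It is non-decreasing in $T$. It is continuous and strictly increasing in $\delta$, and it tends to $2$ as $\delta\to1$.*

*(ii) If $\delta>0$, then $\lambda_T(\delta)-\delta<2\cos(\pi/T)$. Also, $\lambda_T(\delta)\ge1/\delta$ if and only if $1/\delta\le2\cos\frac\pi{T+2}$.*

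*(iii) For every $a\in(\delta/\lambda_T(\delta),\,1/2)$, there are numbers $a=s_1<\dots<s_{T-1}=1-a$ with $s_{T-t}=1-s_t$ and*
$$s_t(1-s_{t-1})<\lambda_T(\delta)^{-2}\qquad(2\le t\le T-1).$$

*Proof.* (i) Equation (1) can be written as $\cos\omega-\sin\omega\tan\frac{(T-2)\omega}2=\delta$. The left side decreases continuously and strictly from $1$ to $0$ on $[0,\pi/T]$. For fixed $\omega$ in this interval, it increases when $T$ is lowered. This gives uniqueness, continuity, monotonicity, and the limit.

Let $v_t:=\cos((t-T/2)\omega)$. Then $v_{t-1}+v_{t+1}=\lambda_T(\delta)v_t$, with $v_0=\delta v_1$ and $v_T=\delta v_{T-1}$. So $(v_1,\dots,v_{T-1})$ is a positive eigenvector of $J_{T-1}(\delta,\delta)$. By the Perron–Frobenius theorem, its eigenvalue is the largest.

(ii) Scale this eigenvector to unit length. It has at least three positive entries, so the Rayleigh principle gives
$$\lambda_T(\delta)\le\lambda_T(0)+\delta(v_1^2+v_{T-1}^2)<2\cos(\pi/T)+\delta .$$
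Next, $\delta\lambda_T(\delta)$ is strictly increasing in $\delta$. At $\omega=\pi/(T+2)$, equation (1) gives $\delta=\sin\omega/\sin2\omega=1/(2\cos\omega)$, so this product equals $1$ there.

(iii) By (i), there is $d\in(\delta,1)$ with $d/\lambda_T(d)=a$. Take $\omega$ and $v$ for the parameter $d$, write $\lambda=\lambda_T(d)$, and set $s_t:=v_{t-1}/(\lambda v_t)$. Then $s_1=a$ and $1-s_t=v_{t+1}/(\lambda v_t)=s_{T-t}$. Hence $s_t(1-s_{t-1})=\lambda^{-2}<\lambda_T(\delta)^{-2}$. The sequence increases because $v_t^2-v_{t-1}v_{t+1}=\sin^2\omega>0$. ∎

**Lemma 4.** *Let $n\ge2$ and $0<\delta<1$. Let $X_0,\dots,X_n$ and $Y_0,\dots,Y_n$ be positive numbers such that $X_t+Y_t$ is constant, $X_0Y_n=\delta^2$, and $X_tY_{t-1}\le1$ for $1\le t\le n$. Then*
$$X_nY_0\le(\lambda_{n+2}(\delta)-\delta)^2 .$$

*Proof.* Write $\ell=X_t+Y_t$, $\alpha=X_0$, and $\beta=Y_n$. Let $\Lambda$ be the largest eigenvalue of $J=J_{n+1}(\alpha,\beta)$.

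Define a positive vector $(v_0,\dots,v_n)$ by $v_{t-1}/v_t=X_t$. Then $v_{t+1}/v_t=1/X_{t+1}\ge Y_t$ for $t<n$. Hence $Jv\ge\ell v$ in every coordinate, and the Rayleigh principle gives $\Lambda\ge\ell$. Since $\ell>\alpha$ and $\ell>\beta$,
$$X_nY_0=(\ell-\beta)(\ell-\alpha)\le(\Lambda-\alpha)(\Lambda-\beta).\tag{4}$$

We show that the right side is largest when $\alpha=\beta=\delta$. Let $\chi_k$ be the characteristic polynomial of the path on $k$ vertices, so that $\chi_{k+1}=z\chi_k-\chi_{k-1}$. Expanding in the two corner entries gives
$$\det(zI-J)=\chi_{n+1}-(\alpha+\beta)\chi_n+\delta^2\chi_{n-1}=(z-\alpha-\beta)\chi_n-(1-\delta^2)\chi_{n-1}.$$
Let $M=J_n(0,0)$, and let $z_0$ be its spectral radius. For $z>z_0$, Cramer's rule gives
$$\rho(z):=\frac{\chi_{n-1}(z)}{\chi_n(z)}=\big((zI-M)^{-1}\big)_{11}=\sum_{k\ge0}(M^k)_{11}\,z^{-k-1}.$$
The coefficients are non-negative, so both $\rho(z)$ and $z\rho(z)$ are non-increasing.

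Let $\lambda=\lambda_{n+2}(\delta)$. By Perron–Frobenius, both $\Lambda$ and $\lambda$ exceed $z_0$. The determinant formula yields
$$\Lambda-(1-\delta^2)\rho(\Lambda)=\alpha+\beta\ \ge\ 2\delta=\lambda-(1-\delta^2)\rho(\lambda).$$
Hence $\Lambda\ge\lambda$, and
$$(\Lambda-\alpha)(\Lambda-\beta)=\delta^2+(1-\delta^2)\Lambda\rho(\Lambda)\le\delta^2+(1-\delta^2)\lambda\rho(\lambda)=(\lambda-\delta)^2 .$$
Combining this with (4) proves the lemma. ∎

### A.3 The upper bound under regular demand

The next lemma does not require the first movers' prices to be optimal.

**Lemma 5.** *Let Assumption 2 hold, and let $p,q>0$. Choose $i,j$ with $F_B:=\max_tB_t(q)=B_i(q)$ and $F_A:=\max_tA_t(p)=A_{j+1}(p)$. Suppose that $\theta_A,\theta_B\in(0,1]$ satisfy*
$$(1-s_i)\hat f(\theta_Aq)>F_A,\qquad s_j\hat f(\theta_Bp)>F_B.\tag{5}$$
*Then $T\ge4$ and $1/(\theta_A\theta_B)\le\Gamma(T,K)^2$.*

*Proof.* Write $q_0=\theta_Aq$, $p_0=\theta_Bp$, and $\delta=1/\sqrt K$.

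**Step 1: there are two swing tasks.** By (5), we have $1\le i,j\le T-1$. Comparing (5) with $F_A\ge A_{i+1}(p)$ and $F_B\ge B_j(q)$ gives $p/\kappa_{i+1}<q_0$ and $\kappa_jq<p_0$. Thus
$$\kappa_j<\frac{p_0}{q}\le\frac p{q_0}<\kappa_{i+1}.\tag{6}$$
So $n:=j-i$ satisfies $2\le n\le T-2$.

**Step 2: neither latecomer takes the whole market.** By (3),
$$s_i\hat f(\kappa_iq)=F_B\ge\hat f(\kappa_Tq)\ge\hat f(\kappa_iq)/K .$$
Hence $s_i\ge1/K$, and by mirroring $1-s_j\ge1/K$. By (3) and (5), we also have
$$\hat f(\kappa_Tq)\le F_B<s_j\hat f(p_0)\le\hat f(s_jp_0).$$
Hence $\kappa_Tq<s_jp_0$, and by mirroring $p/\kappa_1<(1-s_i)q_0$. Multiplying these two inequalities gives
$$\frac1{\theta_A\theta_B}<Ks_j(1-s_i)\le K\Big(1-\frac1K\Big)^2=\Big(\frac1\delta-\delta\Big)^2.\tag{7}$$

**Step 3: regularity.** For $i\le t\le j$, let $u_t:=(s_t-s_i)/(s_j-s_i)\in[0,1]$, and define
$$X_t:=\frac{1-u_t}{\kappa_1}+u_t\frac q{p_0},\qquad Y_t:=u_t\kappa_T+(1-u_t)\frac p{q_0}.$$
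We claim that
$$X_t\le1/\kappa_t\quad\text{and}\quad Y_{t-1}\le\kappa_t\qquad(i<t\le j).\tag{8}$$

Let $p_1:=\min\{\kappa_iq,P\}$, so that $F_B=s_if(p_1)$. For every $t>i$, the inequalities $B_t(q)\le F_B$ and $s_t>s_i$ imply $\kappa_tq<p_1$. By (6), we then have $p_0<\kappa_{i+1}q<p_1$. Consider
$$\psi(x):=\frac1{D(x)}-\frac{x}{f(p_1)}=x\Big(\frac1{f(x)}-\frac1{f(p_1)}\Big).$$
This function is convex on $(0,p_1]$, positive on $(0,p_1)$, and zero at $p_1$.

Fix $i<t\le j$ and let $x=\kappa_tq$. From $B_t(q)\le F_B$ and (5),
$$s_t-s_i\le F_B\frac{\psi(x)}x,\qquad s_j-s_i>F_B\frac{\psi(p_0)}{p_0}.$$
If $x\ge p_0$, then convexity gives
$$u_t\le\frac{p_0}x\cdot\frac{\psi(x)}{\psi(p_0)}\le\frac{p_0}{x}\cdot\frac{p_1-x}{p_1-p_0}=\frac{1/x-1/p_1}{1/p_0-1/p_1}.$$
If $x<p_0$, the last expression exceeds $1$, so it again bounds $u_t$. In both cases,
$$\frac1x\ge\frac{1-u_t}{p_1}+\frac{u_t}{p_0}.$$
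Multiplying by $q$ and using $p_1\le\kappa_1q$ proves the first inequality in (8).

The mirrored argument replaces $x,p_0,p_1,u_t$ by $p/\kappa_t,\ q_0,\ \min\{p/\kappa_{j+1},P\},\ 1-u_{t-1}$. It proves the second inequality.

**Step 4: the chain.** By (8), $X_tY_{t-1}\le1$ for $i<t\le j$. Moreover,
$$X_iY_j=\delta^2,\qquad X_jY_i=\frac1{\theta_A\theta_B}.$$
By (6), $X_t$ is a strictly increasing affine function of $u_t$, and $Y_t$ is a strictly decreasing one. So there is $c>0$ for which $cX_t+Y_t/c$ is constant. Replacing $(X,Y)$ by $(cX,Y/c)$ changes none of the products above. Lemma 4 and Lemma 3(i) now give
$$\frac1{\theta_A\theta_B}\le(\lambda_{n+2}(\delta)-\delta)^2\le(\lambda_T(\delta)-\delta)^2 .$$
Together with (7), this proves the lemma. ∎

**Proof of Theorem 3.** Take $p,q,i,j$ from the two equilibria. For $\theta_A\in(1/\gamma_A,1)$, inequality (3) gives
$$(1-s_i)\hat f(\theta_Aq)\ge\theta_AL_A>F_A.$$
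The mirrored inequality holds for $\theta_B\in(1/\gamma_B,1)$. Apply Lemma 5, and let $\theta_A\downarrow1/\gamma_A$ and $\theta_B\downarrow1/\gamma_B$. The strict inequality in the theorem follows from Lemma 3(ii). ∎

### A.4 Matching constructions

**Lemma 6.** *Let $T\ge4$, $\gamma_A,\gamma_B>1$, $0\le\delta<1$, and $\delta/\lambda_T(\delta)<a<1/2$. Suppose that $x,q^*,p^*\in(0,P)$ and $\kappa_1,\kappa_T>0$ satisfy*
$$(1-a)f(x)=af(P),\qquad f(q^*)=\gamma_Af(x),\qquad f(p^*)=\gamma_Bf(x),\tag{9}$$
$$p^*q^*/x^2\le(1-a)^2\lambda_T(\delta)^2,\tag{10}$$
$$\min\{\kappa_1q^*,\,p^*/\kappa_T\}>P,\qquad\max\{\hat f(\kappa_Tq^*),\,\hat f(p^*/\kappa_1)\}<af(P).\tag{11}$$
*Then some $T$-task market with extreme ratios $\kappa_1,\kappa_T$ has gains exactly $\gamma_A,\gamma_B$. This market also has a race in every rushed game with $\theta_A\gamma_A>1$ and $\theta_B\gamma_B>1$.*

*Proof.* Take $s_1,\dots,s_{T-1}$ from Lemma 3(iii), so that $a_1=a_T=a$. Set $\kappa_2:=p^*/x>1$ and $\kappa_{T-1}:=x/q^*<1$. Since $af(P)<f(x)$, condition (11) gives $\kappa_1>\kappa_2$ and $\kappa_T<\kappa_{T-1}$. By (10),
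$$\kappa_2\,s_t(1-s_{t-1})<\kappa_{T-1}(1-a)^2\qquad(2\le t\le T-1).\tag{12}$$

For $3\le t\le T-2$, let
$$l_t:=\max\Big\{\kappa_{T-1},\ \frac{\kappa_2(1-s_{t-1})}{1-a}\Big\},\qquad r_t:=\min\Big\{\kappa_2,\ \frac{\kappa_{T-1}(1-a)}{s_t}\Big\}.$$
We have $l_t<r_t$, by (12) and the inequalities $\kappa_{T-1}<\kappa_2$ and $a<s_{t-1}<s_t<1-a$. Both sequences are non-increasing. Thus the choice $\kappa_t:=(t/T)l_t+(1-t/T)r_t$ makes all the ratios strictly decreasing. Furthermore,
$$\kappa_ts_t<\kappa_{T-1}s_{T-1}\quad(2\le t\le T-2),\qquad\frac{1-s_{t-1}}{\kappa_t}<\frac{1-s_1}{\kappa_2}\quad(3\le t\le T-1).$$
For $3\le t\le T-2$, these follow from $l_t<\kappa_t<r_t$. The two remaining cases are (12) at $t=2$ and $t=T-1$.

By Lemma 1, only $1$, $T-1$, and $T$ can maximize $B_t(q)$. By (9) and (11), $B_1(q)=af(P)$ near $q^*$, and
$$B_T(q^*)<af(P)=B_{T-1}(q^*).$$
The function $B_{T-1}$ is strictly increasing near $q^*$, because $x<P$. Hence $1$ is the only maximizer just below $q^*$. For $q>q^*$, we have $B_{T-1}(q)>af(P)\ge B_1(q)$, so A keeps at most task $T$ and earns at most $af(P)$.

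If $\theta_A\gamma_A>1$, then (3) gives
$$(1-a)f(\theta_Aq^*)\ge\theta_A\gamma_A\,af(P)>af(P).$$
Lemma 2 therefore applies, and gives $L_A=(1-a)f(\theta_Aq^*)$ and $F_B=af(P)$. By mirroring, $L_B=(1-a)f(\theta_Bp^*)$ and $F_A=af(P)$. This is a race, and for $\theta_A=\theta_B=1$ the gains are $\gamma_A$ and $\gamma_B$. ∎

**Proof of Theorem 4.**

**Part (i).** Apply Lemma 6 with $\delta=0$. For small $a$, equations (9) have solutions in $(0,P)$, and these tend to zero with $a$. Since $D$ is continuous and positive at zero,
$$p^*q^*/x^2\to\gamma_A\gamma_B<\lambda_T(0)^2 .$$
So (10) holds for small $a$. Condition (11) then holds for large $\kappa_1$ and small $\kappa_T$.

**Part (ii).** Here $P=1$ and $\hat f(x)=\min\{x,1\}$. Let $\gamma=\sqrt{\gamma_A\gamma_B}$ and $\delta=1/\sqrt K$. By hypothesis, $\gamma+\delta<\min\{\lambda_T(\delta),1/\delta\}$.

At $a=\delta/(\gamma+\delta)$, we have $a/(1-a)=\delta/\gamma$, and the following strict inequalities hold:
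$$\frac{\delta}{\lambda_T(\delta)}<a<\frac12,\qquad\gamma<(1-a)\lambda_T(\delta),\qquad\gamma\delta<1-a,\qquad\frac{\gamma^2a}{1-a}<1 .$$
Increase $a$ slightly, so that they still hold and $x:=a/(1-a)>\delta/\gamma$. Set
$$q^*=\gamma_Ax,\qquad p^*=\gamma_Bx,\qquad\kappa_1=\frac{\gamma_B}{\gamma\delta},\qquad\kappa_T=\frac{\gamma\delta}{\gamma_A}.$$
Then $x,q^*,p^*<\gamma^2x<1$, and (9) and (10) hold. Condition (11) holds because
$$\kappa_1q^*=p^*/\kappa_T=\gamma x/\delta>1,\qquad\kappa_Tq^*=p^*/\kappa_1=\gamma\delta x<a .$$
Finally, $\kappa_1/\kappa_T=K$, and Lemma 6 gives the market.

**Part (iii).** Let $\delta=1/\sqrt K$. Then $\delta^2<1/2$. By Lemma 3(ii), $\lambda_T(\delta)\ge1/\delta$, so $\Gamma(T,K)=1/\delta-\delta$. Define the continuous function
$$r(q):=\hat f(\delta q)/\hat f(q/\delta).$$
Choose $a\in(\delta^2,\min\{\delta,1/2\})$ that is not the value of $r$ at a local minimum. Each such value is the minimum of $r$ on an interval with rational endpoints. There are therefore only countably many, and $a$ can be taken arbitrarily close to $\delta^2$.

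Since $a>\delta^2\ge\delta/\lambda_T(\delta)$, Lemma 3(iii) provides weights with $s_t(1-s_{t-1})<\delta^2$ for $2\le t\le T-1$. Set
$$\kappa_1=1/\delta,\qquad\kappa_t=\sqrt{(1-s_{t-1})/s_t}\quad(2\le t\le T-1),\qquad\kappa_T=\delta .$$
The middle ratios strictly decrease, $\kappa_2<a^{-1/2}<\kappa_1$, and $\kappa_{T+1-t}=1/\kappa_t$. So all the ratios strictly decrease, and the market equals its mirror image.

For $2\le t\le T-1$, we have $\kappa_ts_t<\delta=\kappa_Ts_T$. By Lemma 1, only $1$ and $T$ can maximize $B_t(q)$. The index $1$ does so exactly when $r(q)\le a$.

As $q\to0$, we have $r(q)\to\delta^2<a$. For $q\ge P$, inequality (3) gives $r(q)\ge\delta>a$. Hence there is a largest $q^*$ with $r(q^*)\le a$, and it satisfies $q^*<P$ and $r(q^*)=a$. Since $q^*$ is not a local minimum, $r<a$ along some sequence increasing to $q^*$. For $q>q^*$, firm A earns nothing.

Lemma 2, mirroring, and (3) now give
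$$\gamma_A=\gamma_B=\frac{(1-a)f(q^*)}{a\hat f(q^*/\delta)}\ge\frac{(1-a)\delta}{a}.$$
The right side tends to $1/\delta-\delta$ as $a\downarrow\delta^2$. Theorem 3 supplies the matching upper bound. ∎

**Proof of Corollary 1.** By Proposition 1 and Theorem 3, a race with differentiation $K'\le K$ has $T\ge4$ and $\sqrt{K'}-1/\sqrt{K'}>1$. The latter is equivalent to $K'>(3+\sqrt5)/2$.

Conversely, let $T\ge4$ and $K>(3+\sqrt5)/2$. Since $4\cos^2\frac\pi{T+2}\ge3$, Theorem 4(iii) applies with differentiation $\min\{K,3\}$. At this value $\Gamma>1$, so it yields a race. ∎

**Proof of Proposition 2.** A race in the rushed game satisfies (5), because $f\le\hat f$. Lemma 5 and Lemma 3(ii) give the stated bounds.

For the converse, choose $\gamma_A>1/\theta_A$ and $\gamma_B>1/\theta_B$ with $\gamma_A\gamma_B<4\cos^2(\pi/T)$. By Lemma 6, the market constructed for Theorem 4(i) has a race in the rushed game. ∎

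## Appendix B. Extension to per-token pricing

The per-token game in Appendix B of Mahmood (2024) has revenue functions of the same form as those above. Only $\kappa_t$ changes: it becomes the expected number of tokens that model A needs to complete task $t$, divided by the corresponding number for model B. Our proofs use the scores only through the ratios $\kappa_t$, so all results apply to that game. In the rushed version, quality $\theta$ means that the first mover needs $1/\theta$ times as many tokens on every task.
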